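# Online Estimation via Offline Estimation: An Optimal and Efficient Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In Oracle-Efficient Online Estimation (OEOE), a learner predicts on adaptively chosen covariates but sees the outcomes only through offline estimators with in-sample error at most $\beta$. Foster, Han, Qian and Rakhlin (2024) obtained the minimax error $O((\beta+1)\log|\mathcal F|)$ by enumerating the class $\mathcal F$, with $\beta$ known. Their computationally efficient reduction has error of order $\sqrt T$ over $T$ rounds. We strengthen their main theorem in two ways.

1. *Computation.* For classification, regression and conditional density estimation, any ordinary online estimator with error $R$ can be converted, with polynomial overhead and without knowledge of $\beta$, into an OEOE algorithm with error $O((\beta+1)R)$. The factor $\beta+1$ is optimal, and for classification the conversion can be reversed.
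2. *Adaptivity.* For every metric-like loss, a parameter-free algorithm has error $O(\min_{b\ge1}\{b\log|\mathcal F|+k(b)\})$ against an arbitrary sequence of estimators, where $k(b)$ counts the rounds with offline error above $b$. It also tolerates misspecification.

As an application, the efficient route from offline estimation to interactive decision making improves from $T^{3/4}$ to $\sqrt T$ regret.

## 1 Introduction

An estimation problem consists of a covariate space $\mathcal X$, a value space $\mathcal Z$, a class $\mathcal F\subseteq\mathcal Z^{\mathcal X}$, a loss $\mathsf D$ on values, and a kernel $\mathcal K$ from values to outcomes. An unknown target $f^\star\in\mathcal F$ produces the outcome $y\sim\mathcal K(f^\star(x))$ at covariate $x$. An *offline* estimator must be accurate on the covariates already seen. An *online* estimator must be accurate on the next covariate, which may be adversarial.

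Foster, Han, Qian and Rakhlin (2024), cited below as FHQR, asked whether the outputs of an offline estimator carry enough information for online estimation. They showed that they do. We study what it costs to extract this information.

### 1.1 The Protocol: Oracle-Efficient Online Estimation

The target is fixed in advance. In each round $t=1,\dots,T$:

1. The learner receives an estimator $\hat f^t:\mathcal X\to\mathcal Z$.
2. The learner chooses a distribution $\mu^t$ and draws its own estimator $\bar f^t\sim\mu^t$.
3. Nature chooses and reveals $x^t$. It knows $\hat f^t$, $\mu^t$ and all earlier rounds, but not the current draw.

Outcomes are never shown to the learner. The online and offline errors are
$$
\mathbf{Est}(T)=\sum_{t=1}^T\mathbb E_{\bar f\sim\mu^t}\,\mathsf D(\bar f(x^t),f^\star(x^t)),
\qquad
\beta_t=\sum_{s<t}\mathsf D(\hat f^t(x^s),f^\star(x^s)).
$$
An *offline oracle with parameter $\beta$* computes $\hat f^t$ from the past data and guarantees $\beta_t\le\beta$ for all $t$. Our upper bounds allow arbitrary estimators, whose quality we measure by
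$$
k(b)=|\{t\le T:\beta_t>b\}|.
$$
For an oracle with parameter $\beta$, we have $k(b)=0$ whenever $b\ge\beta$.

The main theorem of FHQR (Theorem 3.1) states that Version Space Averaging, given $\beta$, achieves
$$
\mathbf{Est}(T)=O\big((\beta+1)\min\{\log|\mathcal F|,\ |\mathcal X|\log T\}\big).\tag{1}
$$
The second branch is also attained by returning $\hat f^t$ unchanged (FHQR, Proposition 3.1), so we concentrate on the first. It is optimal in the worst case. However, the algorithm enumerates $\mathcal F$, and one round with $\beta_t>\beta$ removes the target from its version space permanently.

FHQR also give an efficient reduction (Theorem 4.2) and an algorithm that does not need $\beta$ (Section 3.3). Both have error growing as $\sqrt T$. This leaves two questions.

1. *Can the optimal rate be attained efficiently whenever ordinary online estimation is efficient?*
2. *Can it be attained without a prior guarantee on the oracle?*

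### 1.2 Contributions

**Computational complexity.** Theorem 1 answers both questions positively in the three settings studied by FHQR. It replaces $\log|\mathcal F|$ in (1) by the error $R$ of any ordinary online estimator, which is called as a black box $O(\log T)$ times per round. Theorem 2 shows that the overhead in error cannot be reduced.

**Statistical complexity.** Theorem 3 attains the first branch of (1) for every metric-like loss without knowing $\beta$. Both upper bounds adapt to the whole profile $k(\cdot)$. This gives tight rates for oracles whose errors only have a bounded moment (Proposition 1).

| Result | Order of error | Computation | Uses $\beta$ |
|---|---|---|---|
| FHQR, Theorem 3.1 | $(\beta+1)\log\lvert\mathcal F\rvert$ | enumerates $\mathcal F$ | yes |
| FHQR, Section 3.3 | $(\beta+1)\sqrt{T\log\lvert\mathcal F\rvert}$ | enumerates $\mathcal F$ | no |
| FHQR, Theorem 4.2 | $\sqrt{\beta RT}+R$ | polynomial overhead | yes |
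| **Theorem 1** | $(\beta+1)R$ | polynomial overhead | no |
| **Theorem 3** | $(\beta+1)\log\lvert\mathcal F\rvert$ | enumerates $\mathcal F$ | no |

The third row omits logarithmic factors and a tail constant of the base algorithm.

**Implications for interactive decision making.** Corollary 2 uses Theorem 1 inside the Estimation-to-Decisions algorithm. In problems where online oracles give $\sqrt T$ regret through that algorithm, offline oracles now do so with polynomial overhead.

## 2 Preliminaries

We adopt the regularity condition of FHQR on the loss.

**Definition 1 (Metric-like loss).** A loss $\mathsf D:\mathcal Z^2\to[0,1]$ is metric-like with constant $C\ge1$ if it is symmetric, vanishes on the diagonal, and satisfies
$$
\mathsf D(z_1,z_2)\le C\big(\mathsf D(z_1,z_3)+\mathsf D(z_3,z_2)\big)\quad\text{for all }z_1,z_2,z_3.
$$

**Definition 2 (Base algorithm).** A base algorithm $\mathcal A$ is a randomized map from sequences of covariate–outcome pairs to functions $\mathcal X\to\mathcal Z$. Let $R:[0,T]\to[1,\infty)$ be concave and nondecreasing. We say that $\mathcal A$ has *rate $R$* if
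$$
\mathbb E\sum_{s=1}^n\mathsf D\big(\mathcal A(x^{1:s-1},y^{1:s-1})(x^s),f^\star(x^s)\big)\le R(n)
$$
for all $n\le T$, all $f^\star\in\mathcal F$ and all fixed $x^{1:n}$, where the outcomes $y^s\sim\mathcal K(f^\star(x^s))$ are independent.

A bound for horizon $T$ gives a constant rate. The definition asks for no accuracy under adaptive covariates or corrupted outcomes. If $\mathcal A$ fails or exceeds its time bound on some input, we let it return a default function.

Let $\mathsf D_{\mathsf H}^2(P,Q)=1-\int\sqrt{dP\,dQ}$ denote squared Hellinger distance. Our efficient reduction uses the following condition.

**Assumption 1.** For a known $\kappa\ge1$, we have $\mathsf D^2_{\mathsf H}(\mathcal K(z),\mathcal K(z'))\le\kappa\,\mathsf D(z,z')$ for all $z,z'\in\mathcal Z$.

### 2.1 Examples of Estimation Problems

Each of the following has $\kappa=1$ and $C\le2$.

- **Classification.** Here $\mathcal K(z)$ is the point mass at $z$, and $\mathsf D(z,z')=\mathbf 1\{z\ne z'\}$.
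- **Regression.** Here $\mathcal Z=[0,1]$, $\mathcal K(z)=\mathcal N(z,1)$ and $\mathsf D(z,z')=(z-z')^2$. The squared Hellinger distance is $1-e^{-(z-z')^2/8}$.
- **Conditional density estimation.** Values are distributions, $\mathcal K(z)=z$, and $\mathsf D=\mathsf D_{\mathsf H}^2$.

In each case a finite class has a base algorithm with rate $O(\log(e|\mathcal F|))$, by halving or exponential weights (FHQR, Section 2.1).

### 2.2 Notation and Organization

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $b$ ranges over positive integers. All maps are assumed measurable. Results of FHQR are numbered as in the arXiv version.

Section 3 gives the efficient reduction and the lower bounds. Section 4 treats general losses, and Section 5 treats decision making. Further related work and all proofs are in the appendix.

## 3 Computational Complexity: An Optimal Black-Box Reduction

### 3.1 Algorithm and Upper Bound

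We use a generalized median (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Given $z_1,\dots,z_m$, let $\rho_i$ be the least $\rho$ such that $\mathsf D(z_i,z_l)\le\rho$ for more than half of the indices $l$. Then $\operatorname{Med}(z_1,\dots,z_m)$ is the first $z_i$ with minimal $\rho_i$.

> **Algorithm 1: Thinned Replay at level $b$, in round $t$**
>
> 1. Set $p=1/(128\kappa b)$ and $m_t=\lceil16\log(t+1)\rceil$.
> 2. Independently for $i=1,\dots,m_t$:
>    - Keep each index $s<t$ independently with probability $p$.
>    - For each kept index, draw a fresh outcome $\tilde y^s\sim\mathcal K(\hat f^t(x^s))$.
>    - Run $\mathcal A$ on the kept pairs $(x^s,\tilde y^s)$, in chronological order, to obtain $g_i$.
> 3. Return $\bar f^t:x\mapsto\operatorname{Med}(g_1(x),\dots,g_{m_t}(x))$.

When $\beta_t\le b$, an entire thinned data set is within total variation distance $1/8$ of one generated by $f^\star$. An error probability of $1/8$ in every round would still give linear loss, and the median removes it. Thinning costs a factor $1/p$, which is the factor $\beta+1$ in (1).

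Algorithm 1 needs only the covariates and the latest estimator. In contrast, remembering all estimators but no covariates cannot give the rate (1) (FHQR, Theorem 3.3).

To choose the level, the learner audits its own past predictions against the latest estimator, using
$$
\hat L_t=\sum_{s<t}\mathsf D(\bar f^s(x^s),\hat f^t(x^s)).\tag{2}
$$

> **Algorithm 2: Audited Doubling**
>
> Input: a predictor for each level $b$, a function $\Phi$ with $\Phi(b)\ge b$, and a constant $A\ge1$.
>
> For phases $j=0,1,2,\dots$:
>
> 1. Set $B_j=2^j$. Let $b_j$ be the largest $b$ with $\Phi(b)\le B_j$, or $1$ if there is none.
> 2. In each round of the phase, use the predictor of level $b_j$.
> 3. Call round $t$ an *alarm* if $\hat L_t>4AC\,B_j$.
> 4. End the phase with the round of its $B_j$-th alarm.

The audit covers all earlier phases, so the oracle's error is paid once in total. Waiting for $B_j$ alarms prevents a few bad estimators from driving up the level.

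**Theorem 1 (Main upper bound).** *Let $\mathsf D$ be metric-like, let Assumption 1 hold, and let $\mathcal A$ have rate $R$. Run Algorithm 2 on Algorithm 1 with $A=3073C^2$ and*
$$
\Phi(b)=\kappa b\,R\Big(\frac{T}{\kappa b}\Big).
$$
*Put $\Psi=\min_b\{\Phi(b)+k(b)\}$. For every $f^\star\in\mathcal F$ and every adaptive choice of estimators and covariates,*
$$
\mathbb E\,\mathbf{Est}(T)\le O(C^4)\,\mathbb E\Psi .
$$
*Moreover, with probability at least $1-\delta$,*
$$
\sum_{t\le T}\mathsf D(\bar f^t(x^t),f^\star(x^t))\le O(C^4)\big(\Psi+\log(1/\delta)\big).
$$
*In particular, in the settings of Section 2.1, any oracle with an unknown parameter $\beta$ gives*
$$
\mathbb E\,\mathbf{Est}(T)=O\big((\beta+1)R(T)\big).
$$
*Round $t$ uses $O(\log(t+1))$ runs of $\mathcal A$, each on fewer than $t$ examples. It also uses $O(t\log(t+1))$ further operations, counting a draw from $\mathcal K$ or an evaluation of $\hat f^t$ or $\mathsf D$ as one operation.*

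**Remark 1 (Public estimators).** If $\mathcal X$ is finite, take $m_t=\lceil8\log(|\mathcal X|(t+1)^2)\rceil$. Both bounds then hold for the realized loss even if nature sees $\bar f^t$ before choosing $x^t$.

**Comparison with the earlier reduction.** Theorem 4.2 of FHQR assumes bounded density ratios and a base algorithm with error $R_{\mathsf{CDE}}(T)+C_{\mathcal F}\log(1/\delta)$ with probability $1-\delta$. Integrating the tail gives the constant rate $R_{\mathsf{CDE}}(T)+2C_{\mathcal F}$. Theorem 1 therefore replaces their $\sqrt T$ bound by
$$
O\big((\beta+1)(R_{\mathsf{CDE}}(T)+C_{\mathcal F})\big).
$$
It needs neither the density-ratio bound nor the high-probability assumption, whose removal FHQR raise as a question. Unlike their reduction, ours must evaluate the loss between two given values.

**Example: Parities.** For parities on $\mathbb F_2^d$, Gaussian elimination makes at most $d$ mistakes. Theorem 1 gives error $O((\beta+1)d)$ in polynomial time. Finding even one member of the version space of FHQR amounts to the nearest codeword problem, which is NP-hard (Berlekamp et al., 1978).

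**Example: Infinite classes.** The Perceptron gives error $O((\beta+1)/\gamma^2)$ in polynomial time for halfspaces with margin $\gamma$ on the unit ball. For Littlestone dimension $d\ge1$, the algorithm of Littlestone (1988) gives $O((\beta+1)d)$, compared with $O(\sqrt{\beta dT\log T}+d\log T)$ in FHQR (Theorem 3.5).

### 3.2 Lower Bounds

**Theorem 2 (Optimality of the reduction).**

*(a) Consider classification with any class $\mathcal F$, and let $r=\lfloor\beta\rfloor+1$. Suppose an OEOE algorithm $\mathcal B$ has expected error at most $M$ over $nr$ rounds, for all targets, covariate sequences and oracles with parameter $\beta$. Then an ordinary online algorithm makes at most $M/r$ expected mistakes on every fixed realizable sequence of length $n$. It uses one run of $\mathcal B$ per prediction.*

*(b) Take any kernel and metric-like loss, and any values $z_0,z_1$ with*
$$
\Delta=\mathsf D(z_0,z_1)>0,\qquad h=\mathsf D^2_{\mathsf H}(\mathcal K(z_0),\mathcal K(z_1))>0.
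$$
*For $N\ge h/\Delta$, the class $\{z_0,z_1\}^{[N]}$ has a base algorithm with constant rate $R=N\Delta/h$. Let $T=N(\lfloor\beta/\Delta\rfloor+1)$. For every OEOE algorithm there are a target, covariates and estimators with all $\beta_t\le\beta$ such that*
$$
\mathbb E\,\mathbf{Est}(T)\ge\frac1{2C}\cdot\frac h\Delta\cdot\beta R.
$$

For horizon-free guarantees in classification, Theorem 1 and part (a) give an equivalence. Up to constant factors, error $(\beta+1)R$ is achievable efficiently in OEOE if and only if $R$ expected mistakes are achievable efficiently with labels. Here the running time may be polynomial in $\beta$.

Part (b) shows that the product $\kappa\beta R$ is needed, since $h/\Delta$ is the ratio that Assumption 1 bounds. If this ratio is unbounded, no guarantee of order $(\beta+1)R$ is possible. The estimators in (b) are built from the target, so (b) concerns reductions that rely only on the inequality $\beta_t\le\beta$.

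### 3.3 Oracles with Bounded Moments

Offline guarantees are often stated in expectation. The same algorithm handles them without modification.

**Proposition 1.** *Let $R$ be constant, let $q\ge1$ and $\sigma>0$, and suppose $\mathbb E\beta_t^q\le\sigma^q$ for every $t$. The algorithm of Theorem 1 satisfies*
$$
\mathbb E\,\mathbf{Est}(T)\le O(C^4)\Big(\kappa R+(\kappa\sigma R)^{\frac q{q+1}}T^{\frac1{q+1}}\Big).
$$
*Conversely, take integers $d,n\ge1$ and $N\ge2$, and set $T=dNn$ and $\sigma=nN^{-1/q}$. There are a classification problem with $R=d$ and a randomized oracle satisfying the moment bound, for which every algorithm has worst-case expected error at least*
$$
\tfrac14(\sigma R)^{\frac q{q+1}}T^{\frac1{q+1}}.
$$

Thus $\sqrt T$ is the correct rate when the oracle is accurate only in expectation.

## 4 Statistical Complexity: General Losses and Misspecification

For finite classes we can drop Assumption 1 and the requirement $f^\star\in\mathcal F$. The following algorithm softens Version Space Averaging. Repeated disagreement with the oracle halves a function's weight instead of eliminating it.

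> **Algorithm 3: Windowed Averaging at level $b$, started in round $t_0$**
>
> Each $f\in\mathcal F$ has a weight $w(f)$, initially $1$, and a window starting at $a_f$, initially $t_0$. In round $t$:
>
> 1. Predict with $\mu^t\propto w$.
> 2. Give $f$ a *strike* if $\sum_{s=a_f}^{t-1}\mathsf D(f(x^s),\hat f^t(x^s))>2Cb$.
> 3. If this is the $b$-th strike in the current window of $f$, that window is *completed*. Halve $w(f)$ and open a new window at $a_f=t+1$.

We use this predictor in Algorithm 2, restarting it in each phase. We set $\Phi(b)=b\log(e|\mathcal F|)$ and $A=20C^2$, and average each summand of (2) over $\bar f^s\sim\mu^s$.

**Theorem 3 (Parameter-free upper bound).** *For any metric-like loss and finite class $\mathcal F$, this algorithm has $\mu^t$ supported on $\mathcal F$. For every $f^\star:\mathcal X\to\mathcal Z$, every $T$, and all sequences of estimators and covariates,*
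$$
\mathbf{Est}(T)\le680C^4\Big(\min_{f\in\mathcal F}\sum_{t\le T}\mathsf D(f(x^t),f^\star(x^t))+\min_b\big\{b\log(e|\mathcal F|)+k(b)\big\}\Big).
$$
*The same holds if each $f$ is a time-varying predictor, whose current function is available when the learner predicts.*

Aggregating the levels of Algorithm 1 in this way removes the need to know $R$.

**Corollary 1 (Unknown base rate).** *Under the assumptions of Theorem 1, an algorithm that knows neither $R$ nor $\beta$ makes $O(\log^2(2T))$ runs of $\mathcal A$ per round and achieves*
$$
\mathbb E\,\mathbf{Est}(T)\le O(C^6)\min_b\Big\{\kappa b\,R\Big(\frac T{\kappa b}\Big)+b\log\log(16T)+\mathbb E\,k(b)\Big\}.
$$

## 5 Application to Interactive Decision Making

In the framework of Foster et al. (2021), a model $M\in\mathcal M$ maps each decision $\pi\in\Pi$ to a distribution over an observation and a reward in $[0,1]$. We take $\Pi$ finite. Let $g^M(\pi)$ be the mean reward and $\pi_M$ a maximizer. Under the true model $M^\star$, the regret is
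$$
\mathbf{Reg}(T)=\sum_{t\le T}\big(g^{M^\star}(\pi_{M^\star})-g^{M^\star}(\pi^t)\big).
$$
The Decision-Estimation Coefficient at a reference model $\bar M$ is
$$
\mathsf{dec}_\gamma(\bar M)=\min_{\nu\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim\nu}\big[g^M(\pi_M)-g^M(\pi)-\gamma\mathsf D_{\mathsf H}^2(M(\pi),\bar M(\pi))\big].\tag{3}
$$
Write $\mathsf{dec}_\gamma$ for its supremum over all $\bar M$, including those outside $\mathcal M$. Estimation-to-Decisions draws $\pi^t$ from the minimizer in (3) at the current estimate $\bar M^t$.

**Corollary 2.** *Suppose conditional density estimation for $\mathcal M$ has a base algorithm with constant rate $R$. Run Estimation-to-Decisions with the estimates of Remark 1. For any offline Hellinger oracle with parameter $\beta$,*
$$
\mathbb E\,\mathbf{Reg}(T)\le T\,\mathsf{dec}_\gamma+O\big(\gamma(\beta+1)R\big).
$$
*Each round solves (3) once and runs the base algorithm $O(\log(2T|\Pi|))$ times.*

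If $\mathsf{dec}_\gamma\le c/\gamma$, tuning $\gamma$ gives regret $O(\sqrt{c(\beta+1)RT})$. The same calculation with the efficient reduction of FHQR gives order $T^{3/4}$.

## 6 Discussion

FHQR (Theorem 4.1) show that efficient OEOE is impossible for some classes, using an example in which ordinary online learning is already hard. Theorem 1 shows that, when the loss can be evaluated and the kernel sampled, hardness of ordinary online estimation is the only obstacle to the optimal rate in their three settings.

Some questions remain. Our efficient estimator is a pointwise median and need not lie in $\mathcal F$. We do not know whether an efficient reduction can preserve properness at the same rate. We have also not optimized the constants: our dependence on $C$ is quartic, whereas that of (1) is linear.

# Part I: Additional Discussion

## A Additional Related Work

**The reductions of FHQR.** The idea of feeding simulated outcomes to a base algorithm is theirs. They label each covariate by an average of later estimators, which introduces a delay and leads to $\sqrt T$. We relabel a thinned history with the current estimator in every round. Lemma 5 extends their version-space potential argument with the halving update of Littlestone and Warmuth (1994). Theorem 2 uses the repeated covariates of their Theorem 3.2.

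**Subsampling and voting.** Training on small subsamples, usually followed by a vote, is a known defense against targeted data poisoning (Jia et al., 2021; Gao et al., 2021; Hanneke et al., 2022; Chornomaz et al., 2025). Those works concern batch classification with a bounded number of altered examples. Here the covariates are adaptive, and every value may be perturbed.

**Thinning and doubling.** The identity behind Lemma 3 is standard in label-efficient prediction (Cesa-Bianchi et al., 2005). Running an online learner on sampled rounds also underlies the sequential covers of Alon et al. (2021) and Shao and Tao (2026). Tuning an algorithm by its observed loss is classical (Auer et al., 2002). In OEOE that loss is hidden, and Lemma 2 shows that an unreliable audit suffices.

**Offline oracles in decision making.** Qin and Zhang (2026) and Hu et al. (2026) use offline oracles directly in contextual bandits and reinforcement learning. They exploit the structure of the decision problem, rather than converting the oracle into an online estimator for adversarial covariates.

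# Part II: Proofs

## B Technical Tools

We use two standard facts: $\mathsf D_{\mathsf H}^2$ is subadditive over product measures, and total variation distance is at most $\sqrt{2\mathsf D_{\mathsf H}^2}$.

**Lemma 1 (Median).** *If more than half of $z_1,\dots,z_m$ satisfy $\mathsf D(z_i,z)\le\rho$, then $\mathsf D(\operatorname{Med}(z_1,\dots,z_m),z)\le3C^2\rho$.*

**Proof.** Let $G$ be the set of these indices. Any two values indexed by $G$ are within loss $2C\rho$, so $\rho_i\le2C\rho$ for $i\in G$. The selected value $z_j$ therefore has $\rho_j\le2C\rho$. Two strict majorities intersect, so some $i\in G$ has $\mathsf D(z_j,z_i)\le2C\rho$. Hence $\mathsf D(z_j,z)\le C(2C\rho+\rho)\le3C^2\rho$. ∎

The next lemma is deterministic. Let $\ell_t=\mathsf D(\bar f^t(x^t),f^\star(x^t))\in[0,1]$. If the audit (2) is averaged over $\mu^s$, average $\ell_t$ over $\mu^t$ as well. In either case $L_t=\sum_{s<t}\ell_s$ satisfies
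$$
L_t\le C(\hat L_t+\beta_t),\qquad \hat L_t\le C(L_t+\beta_t).\tag{4}
$$

**Lemma 2 (Audited doubling).** *Consider $T$ rounds of Algorithm 2. Let $B=2^{j^\star}$ satisfy $k(B)<B$. Suppose that the loss in every phase $j\ge j^\star$ is at most $AB_j$. Then $L_{T+1}\le17AC^2B$.*

**Proof.** Call a round *reliable* if $\beta_t\le B$.

Let the phases $j<j^\star$ occupy rounds $1,\dots,\tau$. These phases contain at most $B-1$ alarms and fewer than $B$ unreliable rounds. Let $t\le\tau$ be the last reliable round that is not an alarm. Its phase has $B_j\le B/2$, so $\hat L_t\le2ACB$. By (4), $L_t\le(2AC^2+C)B$. Each later round up to $\tau$ is unreliable or an alarm, so rounds $t,\dots,\tau$ cost at most $2B$. Thus
$$
L_{\tau+1}\le(2AC^2+C+2)B\le5AC^2B.\tag{5}
$$
If no such $t$ exists, then $\tau\le2B$ and (5) still holds.

Now suppose a phase $j\ge j^\star$ is completed. It has $B_j>k(B)$ alarms, so one occurs in a reliable round $t$. By (4), (5) and the assumed bound on each phase,
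$$
4ACB_j<\hat L_t\le C\big(5AC^2B+2AB_j+B\big).
$$
This gives $B_j<3C^2B$. Consequently every phase $j\ge j^\star$ that is entered has $B_j\le6C^2B$. These phases cost at most $12AC^2B$ in total. Adding (5) proves the lemma. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 1

Fix a level $b$ and let $p=1/(128\kappa b)$. For a fixed history $x^{1:t-1}$, define an *ideal replay* as one repetition of step 2 of Algorithm 1 with $f^\star$ in place of $\hat f^t$. If $g$ is its output, put
$$
e_t(b,x)=\mathbb E\,\mathsf D(g(x),f^\star(x)).
$$
This is a deterministic function of $b$, $x$, $x^{1:t-1}$ and $f^\star$. It does not depend on the estimators.

**Lemma 3 (Thinning).** *For every sequence $x^{1:T}$ and every $b$, we have $\sum_{t\le T}e_t(b,x^t)\le128\,\Phi(b)$.*

**Proof.** Include each $t\in[T]$ in a set $S$ independently with probability $p$. Independently draw $y^t\sim\mathcal K(f^\star(x^t))$. Let $\lambda_t$ be the loss at $x^t$ of $\mathcal A$ run on $(x^s,y^s)_{s\in S,\,s<t}$. Then $\mathbb E\lambda_t=e_t(b,x^t)$, and $\lambda_t$ is independent of the event $\{t\in S\}$.

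Given $S$, Definition 2 applies to the fixed subsequence $(x^t)_{t\in S}$. With Jensen's inequality, this gives
$$
p\sum_{t\le T}e_t(b,x^t)=\mathbb E\sum_{t\in S}\lambda_t\le\mathbb E\,R(|S|)\le R(pT)\le R\Big(\frac T{\kappa b}\Big).
$$
Dividing by $p$ proves the claim. ∎

**Lemma 4 (One round).** *Fix $x^{1:t-1}$ and $\hat f^t$ with $\beta_t\le b$. For each $x$, Algorithm 1 at level $b$ satisfies*
$$
\Pr\big[\mathsf D(\bar f^t(x),f^\star(x))>24C^2e_t(b,x)\big]\le e^{-m_t/8}.
$$

**Proof.** Encode the data of one replay as a vector indexed by $s<t$. Its entry is the outcome if $s$ is kept, and a new symbol $\perp$ otherwise. The entries are independent. In the actual and ideal replays, entry $s$ has the respective laws
$$
(1-p)\delta_\perp+p\,\mathcal K(\hat f^t(x^s))
\qquad\text{and}\qquad
(1-p)\delta_\perp+p\,\mathcal K(f^\star(x^s)).
$$
Their squared Hellinger distance equals $p\,\mathsf D_{\mathsf H}^2(\mathcal K(\hat f^t(x^s)),\mathcal K(f^\star(x^s)))$. By subadditivity and Assumption 1, the two vectors have squared Hellinger distance at most $p\kappa\beta_t\le1/128$. Their total variation distance is therefore at most $1/8$, and the same holds for the outputs of $\mathcal A$.

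By Markov's inequality, an ideal replay has loss above $8e_t(b,x)$ at $x$ with probability at most $1/8$. This also holds if $e_t(b,x)=0$. For an actual replay the probability is thus at most $1/4$.

By Hoeffding's inequality, except with probability $e^{-m_t/8}$, more than half of the $m_t$ replays have loss at most $8e_t(b,x)$. Lemma 1 finishes the proof. ∎

**Proof of Theorem 1.** Let $b(t)$ be the level used in round $t$, which is determined by the earlier rounds. Call round $t$ *exceptional* if
$$
\beta_t\le b(t)\qquad\text{and}\qquad \ell_t>24C^2e_t(b(t),x^t).
$$
Let $E$ be the number of exceptional rounds.

Condition on the earlier rounds, on $\hat f^t$ and on $x^t$. The coins of round $t$ remain fresh, so by Lemma 4 the round is exceptional with probability at most $(t+1)^{-2}$. Iterated conditioning gives
$$
\mathbb E E\le1,\qquad \mathbb E\,e^{E}\le\prod_{t\ge1}\Big(1+\frac{e-1}{(t+1)^2}\Big)\le e^2.\tag{6}
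$$

Now fix any realization. Let $b$ attain the minimum defining $\Psi$, and let $B$ be the least power of two exceeding $\Psi+E$. Since $\Psi\ge\Phi(b)\ge b\ge1$, we have
$$
B\le2(\Psi+E),\qquad k(B)\le k(b)<B.
$$

Consider a phase with $B_j\ge B$. Since $\Phi(b)\le B_j$, its level satisfies $b_j\ge b$ and $\Phi(b_j)\le B_j$. Lemma 3 holds for every sequence, so it holds for the realized covariates. The loss in the phase is therefore at most
$$
k(b_j)+E+24C^2\sum_{t\le T}e_t(b_j,x^t)\le B+3072C^2B_j\le AB_j.
$$
Lemma 2 now gives
$$
\sum_{t\le T}\ell_t\le34AC^2(\Psi+E).
$$

The covariate $x^t$ is conditionally independent of the draw $\bar f^t$, so $\mathbb E\sum_t\ell_t=\mathbb E\,\mathbf{Est}(T)$. Both bounds follow from (6), Markov's inequality and $\Psi\ge1$. For an oracle with parameter $\beta$, take $b=\lfloor\beta\rfloor+1$ to get $\Psi\le\kappa(\beta+1)R(T)$.

Finally, the audit takes $O(t)$ operations, preparing the replays takes $O(tm_t)$, and evaluating the median takes $O(m_t^2)$. Phase $j$ starts no earlier than round $B_j$, and $b_j\le B_j$. Hence $b_j$ can be found with at most $t$ evaluations of $\Phi$. ∎

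**Proof of Remark 1.** Call a round exceptional if $\beta_t\le b(t)$ and the event in Lemma 4 occurs for some $x\in\mathcal X$. With the larger $m_t$, a union bound gives conditional probability at most $(t+1)^{-2}$. Thus (6) holds, and the pathwise bound on $\sum_t\ell_t$ is unchanged. ∎

### C.2 Proof of Theorem 2

**(a)** Consider the oracle that, in round $t$, returns the lookup table of the first $r\lfloor(t-1)/r\rfloor$ examples, with a default label elsewhere. On any sequence it errs on at most $r-1\le\beta$ past examples.

The online algorithm works as follows. Given labeled points $x^1,\dots,x^{i-1}$ and a query $x$, it draws $u$ uniformly from $[r]$. It runs $\mathcal B$ with this oracle on $r$ copies of each of $x^1,\dots,x^{i-1}$, followed by $u-1$ copies of $x$. It then outputs the next estimator's value at $x$. The oracle never reads the labels of the last $u-1$ examples, so the simulation is possible.

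Fix $x^{1:n}$, and form the sequence that repeats each point $r$ times. The probability of a mistake on $x^i$ equals the average error probability of $\mathcal B$ on block $i$ of that sequence. Summing over $i$ gives at most $M/r$.

**(b)** At each covariate, the base algorithm predicts whichever of $z_0,z_1$ gives larger likelihood to the outcomes seen there. After $n$ observations its error probability is at most the Hellinger affinity of the two product laws, which is $(1-h)^n$. Its total expected loss is at most $N\Delta\sum_{n\ge0}(1-h)^n=R$.

For the lower bound, draw $f^\star$ uniformly and let $r=\lfloor\beta/\Delta\rfloor+1$. Present the points $1,\dots,N$ in consecutive blocks of length $r$. During block $i$, let $\hat f^t$ equal $f^\star$ on $[i-1]$ and $z_0$ elsewhere. Then $\beta_t\le(r-1)\Delta\le\beta$.

Throughout block $i$, the learner's view is independent of $f^\star(i)$. Any prediction $z$ thus has expected loss
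$$
\tfrac12\big(\mathsf D(z,z_0)+\mathsf D(z,z_1)\big)\ge\frac{\Delta}{2C}.
$$
The total is at least $Nr\Delta/(2C)\ge N\beta/(2C)$. Since $N=Rh/\Delta$, some target gives the claimed bound. ∎

### C.3 Proof of Proposition 1

**Upper bound.** Markov's inequality gives $\mathbb E\,k(b)\le T(\sigma/b)^q$. Apply Theorem 1 with
$$
b=\Big\lceil\big(T\sigma^q/(\kappa R)\big)^{1/(q+1)}\Big\rceil.
$$

**Lower bound.** Let $\mathcal X=[d]\times[N]$. For $u\in[N]^d$, let $f_u(a,i)=\mathbf 1\{i=u_a\}$. The lookup table of past examples, with default label $0$, makes at most $d$ mistakes on this class.

Split time into blocks of length $n$, indexed by the pairs $(a,i)$ in lexicographic order. The oracle draws $v\in[N]^d$ uniformly, once. In a round of block $(a,i)$ it returns the lookup table, with one exception: if $v_a=i$ and the point $(a,i)$ has been seen between $1$ and $n$ times, it reports label $1$ at that point.

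For every target and any covariates, rounds of this block satisfy $\beta_t\le n\mathbf 1\{v_a=i\}$. Hence $\mathbb E\beta_t^q\le n^q/N=\sigma^q$.

Now draw $u$ uniformly and present the point $(a,i)$ throughout block $(a,i)$. Fix $a$, condition on $u_a\ne v_a$, and let $i=\min\{u_a,v_a\}$. Exchanging $u_a$ and $v_a$ preserves the distribution and flips the true label of $(a,i)$.

The exchange does not change the learner's view through the end of block $(a,i)$. In both cases the earlier points of group $a$ are reported as $0$, and $(a,i)$ is reported as $1$ after its first appearance. The learner's conditional expected error on this block is therefore $n/2$.

Summing over $a$, the expected error is at least $d(1-1/N)n/2\ge dn/4$. Finally,
$$
(\sigma d)^{\frac q{q+1}}T^{\frac1{q+1}}=\big(n^qN^{-1}d^q\cdot dNn\big)^{\frac1{q+1}}=dn.\qquad∎
$$

## D Proofs from Section 4

Write $\ell_t(f)=\mathsf D(f(x^t),f^\star(x^t))$ and $L(f)=\sum_{t\le T}\ell_t(f)$.

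**Lemma 5 (Fixed level).** *Run Algorithm 3 at level $b$ on rounds $t_0,\dots,t_1\le T$. For every $f_0\in\mathcal F$,*
$$
\sum_{t=t_0}^{t_1}\sum_{f}\mu^t(f)\ell_t(f)\le10C^2\big(b\log(e|\mathcal F|)+k(b)+L(f_0)\big).
$$

**Proof.** Call a round *good* if $\beta_t\le b$. The other rounds cost at most $k(b)$. Truncate all windows at $t_1$.

*Loss in one window.* Fix a window of $f$, and let $t$ be its last good round without a strike. The loss of $f$ in the window before $t$ is at most $C(2Cb+b)$. Round $t$ costs at most $1$. Every later good round is a strike, and there are at most $b$ strikes. So $f$ loses at most $5C^2b$ on the good rounds of the window. If no such $t$ exists, the bound $b$ holds.

*Summing over windows.* Let $W_t$ be the total weight at the start of round $t$. It is nonincreasing, while $w(f)$ is constant within a window. Thus $\mu^t(f)$ is largest in the window's last round.

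Let $u_t$ be the $\mu^t$-mass of the functions halved in round $t$. Windows ending at $t<t_1$ have total mass $u_t$, and those ending at $t_1$ have total mass $1$. The good rounds therefore cost at most
$$
5C^2b\Big(1+\sum_{t=t_0}^{t_1}u_t\Big).
$$
Let $n_0$ be the number of completed windows of $f_0$. Since $W_{t+1}=W_t(1-u_t/2)$ and $W_{t_1+1}\ge2^{-n_0}$,
$$
\sum_tu_t\le2\log\frac{W_{t_0}}{W_{t_1+1}}\le2\log|\mathcal F|+2n_0\log2.
$$

*Windows of the comparator.* Suppose a completed window of $f_0$ contains a strike in a good round. If $\Lambda$ is the loss of $f_0$ in that window, then $2Cb<C(\Lambda+b)$, so $\Lambda>b$. Every other completed window contains $b$ rounds that are not good. The windows are disjoint, so $bn_0\le L(f_0)+k(b)$.

Altogether the loss is at most
$$
k(b)+5C^2b(1+2\log|\mathcal F|)+(10\log2)\,C^2\big(L(f_0)+k(b)\big).
$$
Since $1+10\log2<10$, the claim follows. ∎

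**Proof of Theorem 3.** Let $f_0$ and $b$ attain the two minima. Let $B$ be the least power of two exceeding
$$
V=L(f_0)+b\log(e|\mathcal F|)+k(b).
$$
Then $B\le2V$ and $k(B)\le k(b)<B$.

Every phase with $B_j\ge B$ has $b_j\ge b$ and $\Phi(b_j)\le B_j$. By Lemma 5, its loss is at most $10C^2(B_j+B)\le AB_j$. Lemma 2 gives
$$
\mathbf{Est}(T)\le17\cdot20C^4\cdot2V=680C^4V.
$$
The argument uses each $f$ only through its value at $x^t$ in round $t$, so it also covers time-varying predictors. ∎

**Proof of Corollary 1.** Run Algorithm 1 at the levels $1,2,4,\dots,2^{\lceil\log_2T\rceil}$. Apply Theorem 3 to these at most $\log_2T+2$ time-varying predictors. No step uses $R$.

Let $\Phi$ be as in Theorem 1. For $b>T$ the claimed bound is trivial. For $b\le T$, choose a level $b'\in[b,2b)$. Then $\Phi(b')\le2\Phi(b)$ and $k(b')\le k(b)$. By Lemmas 3 and 4, that predictor has expected loss at most
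$$
6144C^2\Phi(b)+\mathbb E\,k(b)+1.
$$
Use it as the comparator in Theorem 3 and take expectations. ∎

## E Proofs from Section 5

**Proof of Corollary 2.** Treat decisions as covariates and models as conditional densities. Since $M^\star\in\mathcal M$, the minimizer $\nu^t$ of (3) at $\bar M^t$ satisfies
$$
\mathbb E_{\pi\sim\nu^t}\big[g^{M^\star}(\pi_{M^\star})-g^{M^\star}(\pi)\big]\le\mathsf{dec}_\gamma+\gamma\,\mathbb E_{\pi\sim\nu^t}\mathsf D_{\mathsf H}^2(M^\star(\pi),\bar M^t(\pi)).
$$
Sum over $t$ and take expectations. The last term becomes $\gamma$ times the expected realized estimation loss. Remark 1 allows $\pi^t$ to depend on $\bar M^t$, and bounds this loss by $O((\beta+1)R)$. ∎
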